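# Restoring the Facet-to-Facet Property of Solutions to Parametric Quadratic Programs Can Require Exponentially Many Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The critical regions of a strictly convex parametric quadratic program need not meet facet-to-facet. We show that this defect can survive all small perturbations of the data, and that removing it by subdivision can be exponentially expensive. For every $d$ there is an open set of problems with $d+2$ parameters and $O(d)$ critical regions for which every facet-to-facet partition carrying the exact minimizer has at least $d\,2^d$ cells. The same bounds hold, for all horizons, on an open set of box-constrained linear quadratic regulators with $O(d)$ states and inputs. The worst case for $K$ regions is $2^{\Theta(K)}$ cells, and for a fixed number $s\ge3$ of parameters it lies between the orders $K^{s-1}$ and $K^{s+1}$. We also determine when no repair is needed. With at least two parameters, a constraint system has the property for every strictly convex cost, parameter-dependent linear terms included, if and only if its feasible set has the same normal fan for almost all parameters.**

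***Index Terms*— Parametric programming. Quadratic programming. Explicit model predictive control. Polyhedral partitions.**

## I. Introduction

The minimizer of a strictly convex parametric quadratic program (pQP) is affine on each of finitely many polyhedral critical regions, and explicit model predictive control (MPC) stores these regions [3]. It is useful if adjacent regions share a whole facet. The exploration methods in [4] and [5] were built on this facet-to-facet property. The point location method in [6] and the convex liftings in [7] need a partition into the pieces of a convex piecewise affine function, and every such partition has the property.

Spjøtvold, Kerrigan, Jones, Tøndel and Johansen [1], [2] found a pQP for which the property fails, and [1] suggests coinciding inequalities as the cause. The analysis of parametric complementarity problems in [8] and [9] shows that an exchange pivot can give a facet several neighbors, even in general position, whereas a P-matrix always gives a polyhedral complex. Algorithms such as [9], [10] and [11] enumerate the regions without using the property.

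Two questions remain. Which problems have the property? When it fails, can it be recovered cheaply, by perturbing the data, subdividing the regions or reformulating the problem?

Section III answers the first question, both for a single problem (Theorem 1) and for a constraint system with arbitrary cost (Theorem 2). It also gives a second-order, single-input regulator for which the failure is stable under perturbation.

The main result is a negative answer to the second question. Theorem 3 gives open sets of pQPs whose exact facet-to-facet representations are all exponentially larger than the critical region partition, together with an upper bound of the same type. Theorem 4 gives such open sets within standard linear MPC. To our knowledge, these are the first superpolynomial lower bounds on the cost of restoring the property for pQPs.

## II. Preliminaries

For an index set $\mathcal A$, the corresponding rows of a matrix $A$ are denoted $A_{\mathcal A}$, and $\operatorname{cone}(A_{\mathcal A}^T)$ is the cone they generate. The *normal fan* of a polyhedron is the collection of its normal cones. Absolute values and inequalities of vectors are componentwise. We write

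$$\beta(d,k):=\sum_{i=0}^{k}\binom di .$$

This is the largest number of open chambers into which $d$ hyperplanes divide $\mathbb R^k$, and it is attained in general position.

We study the problem

$$V^*(\theta):=\min_{x\in X(\theta)}\ \tfrac12x^THx+(c+F\theta)^Tx,\qquad X(\theta):=\{x\in\mathbb R^n\mid Ax\le b+S\theta\},\tag{1}$$

where $H=H^T>0$ and $\theta\in\Theta\subseteq\mathbb R^s$. Shifting $x$ by an affine function of $\theta$ removes the linear term and leaves the critical regions unchanged. This gives the form used in [1].

*Assumption 1:* $\Theta$ is a full-dimensional polyhedron, and $X(\theta)\neq\emptyset$ for all $\theta\in\Theta$.

The *data* of (1) are $H,c,F,A,b,S$ and the inequalities defining $\Theta$. An *open set of problems* is an open set of data of fixed dimensions.

*Definition 1 (Regions):* The *critical region* $\Theta_{\mathcal A}$ consists of the parameters for which exactly the constraints in $\mathcal A$ are active at the minimizer $x^*(\theta)$. The closure of a full-dimensional critical region is called a *region*. A region $R'\ne R$ is a *neighbor* of $R$ along a facet $f$ of $R$ if $\dim(R'\cap f)=s-1$.

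*Definition 2 (Facet-to-facet refinement):* A *partition* of $\Theta$ is a finite family of full-dimensional polyhedra, called *cells*, with disjoint interiors and union $\Theta$. It is *facet-to-facet* if every $(s-1)$-dimensional intersection of two cells is a facet of both. A *facet-to-facet refinement* for (1) is such a partition with $x^*$ affine on every cell.

The minimizer $x^*$ is continuous, the regions form a partition, and $x^*$ is affine on each region [3]. The neighbors along a facet cover that facet, unless it lies in the boundary of $\Theta$. Thus the regions are facet-to-facet exactly when there is a single neighbor along each facet that does not lie in this boundary.

*Lemma 1:* If $x^*$ is affine on a convex set, then the optimal active set is constant on its relative interior. Every cell of a facet-to-facet refinement lies in one region, and different regions carry different affine laws.

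*Proof:* On the convex set each slack is affine and nonnegative. It is therefore identically zero or positive throughout the relative interior. This proves the first two claims. It also shows that the affine law of a region determines its active set. ■

If $A_{\mathcal A}$ is square and nonsingular, the KKT conditions give

$$x_{\mathcal A}(\theta):=A_{\mathcal A}^{-1}(b_{\mathcal A}+S_{\mathcal A}\theta),\qquad \lambda_{\mathcal A}(\theta):=-A_{\mathcal A}^{-T}\big(Hx_{\mathcal A}(\theta)+c+F\theta\big),$$

$$\Theta_{\mathcal A}=\{\theta\in\Theta\mid \lambda_{\mathcal A}(\theta)\ge0,\ \text{all other constraints are strict at }x_{\mathcal A}(\theta)\}.\tag{2}$$

The MPC problem considered is the box-constrained linear quadratic regulator

$$\begin{aligned}\min\ \ &z(N)^TPz(N)+\sum_{k=0}^{N-1}\big(z(k)^TQz(k)+u(k)^TRu(k)\big)\\ \text{s.t.}\ \ &z(k+1)=\Phi z(k)+\Gamma u(k),\quad |z(k+1)|\le\bar z,\quad |u(k)|\le\bar u,\quad 0\le k<N,\end{aligned}\tag{3}$$

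with parameter $\theta=z(0)$ and bounds $\bar z,\bar u>0$. Here $P$ is the stabilizing solution of the algebraic Riccati equation, and $u=Lz$ is the associated feedback. The data of (3) are $\Phi,\Gamma,Q,R,\bar z,\bar u$.

*Lemma 2 (Extending the horizon):* Let nominal data with $Q,R\ge0$ have a stabilizing solution $P$ with $W:=R+\Gamma^TP\Gamma>0$. Suppose that for each $\theta$ in a compact set $D$:

1) the problem with horizon $N_0$ is strictly feasible;
2) its optimal trajectory, continued by $u=Lz$, satisfies all later constraints strictly.

Then, for all data near the nominal data and all $\theta$ near $D$, the continued trajectory is optimal for every $N\ge N_0$, and the optimal active set does not depend on $N$.

*Proof:* The derivative of the Riccati equation with respect to $P$ is the Lyapunov operator of the stable matrix $\Phi+\Gamma L$. By the implicit function theorem, $P$ and $L$ exist nearby and are continuous in the data. The cost equals

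$$\theta^TP\theta+\sum_{k=0}^{N-1}(u(k)-Lz(k))^TW(u(k)-Lz(k)).$$

Hence it is strictly convex in the inputs, and the continuation is optimal whenever it is feasible.

By strict feasibility, the minimizer for $N_0$ is continuous in the data and in $\theta$. The powers of $\Phi+\Gamma L$ decay geometrically, uniformly for nearby data. So only finitely many later constraints need checking, and these stay strict by continuity. ■

## III. When the facet-to-facet property holds

### A. A criterion for a single problem

The proof of the first result uses a standard description of the directional derivative of $x^*$, which also underlies the neighbor search in [10].

*Theorem 1 (Facet criterion):* Let $f$ be a facet of a region, not contained in the boundary of $\Theta$, and let $e$ be its outward normal. There is exactly one neighbor along $f$ if and only if the one-sided derivative of $V^*$ in the direction $e$ is an affine function on $\operatorname{relint}(f)$.

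*Proof:* By Lemma 1 the active set is a fixed set $\mathcal I$ on $\operatorname{relint}(f)$. Define

$$Y:=\{y\mid A_{\mathcal I}y\le S_{\mathcal I}e\},\qquad g(\theta):=Hx^*(\theta)+c+F\theta,\qquad \kappa(y):=\tfrac12y^THy+(Fe)^Ty .$$

Both $x^*$ and $g$ are affine on $f$. Let $\theta\in\operatorname{relint}(f)$. The point $x^*(\theta)+\varepsilon y$ lies in $X(\theta+\varepsilon e)$ for all small $\varepsilon>0$ exactly when $y\in Y$. Its cost is

$$V^*(\theta)+\varepsilon\big(g(\theta)^Ty+(Fe)^Tx^*(\theta)\big)+\varepsilon^2\kappa(y).$$

Since $x^*$ is piecewise affine, $x^*(\theta+\varepsilon e)=x^*(\theta)+\varepsilon y(\theta)$ for small $\varepsilon$. It follows that $y(\theta)$ is the unique lexicographic minimizer of $(g(\theta)^Ty,\kappa(y))$ over $Y$. The derivative in the statement therefore differs by an affine function from

$$\psi(\theta):=\min_{y\in Y}g(\theta)^Ty.\tag{4}$$

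For each neighbor $R'$, the vector $y(\theta)$ has a constant value $y'$ on $\operatorname{relint}(R'\cap f)$. If there is only one neighbor, then $\psi=g^Ty'$ is affine.

Conversely, let $\psi$ be affine, and let $R',R''$ be neighbors with vectors $y',y''$. Each of $g^Ty'$ and $g^Ty''$ agrees with $\psi$ on a relatively open set, and hence on all of $\operatorname{relint}(f)$. Lexicographic optimality at a relative interior point of $R'\cap f$ gives $\kappa(y')\le\kappa(y'')$, and the reverse inequality follows in the same way. Uniqueness gives $y'=y''$. The laws of $R'$ and $R''$ thus agree on $\operatorname{aff}(f)$ and in the direction $e$, so $R'=R''$ by Lemma 1. ■

In particular, the regions are facet-to-facet whenever $V^*$ is differentiable on $\operatorname{int}(\Theta)$. This includes the known case in which the linear independence constraint qualification (LICQ) holds at every parameter [12].

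### B. Constraints for which every cost has the property

*Theorem 2 (Dichotomy):* Fix $A,b,S$ and $\Theta$, with $s\ge2$.

1) If $X(\theta)$ has the same normal fan for almost all $\theta\in\Theta$, then the regions are facet-to-facet for all $(H,c,F)$.
2) Otherwise the property fails on an open set of costs $(H,c,F)$, and every $H>0$ occurs in this set.

*Proof:* 1) Let $R$ be a region with active set $\mathcal A$. Let $f$ be a facet of $R$ not in the boundary of $\Theta$, and use the notation of the previous proof. The cone $C:=\operatorname{cone}(A_{\mathcal A}^T)$ is a normal cone of $X(\theta)$ for all $\theta\in\operatorname{int}(R)$, so it belongs to the common fan. By the KKT conditions and continuity, $-g(\theta)\in C$ on $R$.

Put $h(\theta,a):=\max\{a^Tx\mid x\in X(\theta)\}$. The function $h(\theta,\cdot)$ is linear on $C$ for almost all $\theta$, and by continuity for all $\theta\in\Theta$. Fix $\theta_0\in\operatorname{relint}(f)$ and $a\in C$. Since $\mathcal A\subseteq\mathcal I$, we have $h(\theta_0,a)=a^Tx^*(\theta_0)$. Moreover,

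$$\lim_{\varepsilon\downarrow0}\frac{h(\theta_0+\varepsilon e,a)-h(\theta_0,a)}{\varepsilon}=\max_{y\in Y}a^Ty .$$

Indeed, each $y\in Y$ gives feasible points $x^*(\theta_0)+\varepsilon y$ for small $\varepsilon$, and each $x\in X(\theta_0+\varepsilon e)$ gives $(x-x^*(\theta_0))/\varepsilon\in Y$. The right-hand side is therefore linear on $C$. Hence (4) is affine, and Theorem 1 applies.

2) We may assume $\operatorname{rank}A=n$. Otherwise we first minimize over $\ker A$. This preserves active sets, the reduced cost depends continuously on the original cost, and for fixed $H$ every reduced linear term occurs.

Consider the slacks of all constraints at $x_{\mathcal B}(\theta)$, for all $\mathcal B$ with $A_{\mathcal B}$ square and nonsingular. The zero sets of the nonconstant slacks divide $\operatorname{int}(\Theta)$ into open chambers. Within a chamber the vertices of $X(\theta)$ move affinely and keep their active sets, so the normal fan is constant. By hypothesis, two chambers $D_-$ and $D_+$ with a common wall have different fans.

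Both fans subdivide $\operatorname{cone}(A^T)$. If the interior of each maximal cone of either fan met the interior of only one maximal cone of the other, the fans would coincide. So, after possibly swapping the chambers, there are a maximal cone $\sigma$ for $D_-$ and distinct maximal cones $\tau_1,\tau_2$ for $D_+$ with $\operatorname{int}(\sigma)\cap\operatorname{int}(\tau_i)\ne\emptyset$. The three cones are distinct, and so are their active sets. Let $v_\sigma,v_{\tau_1},v_{\tau_2}$ be the corresponding affine vertex maps.

As $s\ge2$, we can choose distinct points $\theta_1,\theta_2$ in the relative interior of the wall. Any vector in $\operatorname{int}(\sigma)\cap\operatorname{int}(\tau_i)$ is maximized over $X(\theta_i)$ only at $v_\sigma(\theta_i)$, and also only at $v_{\tau_i}(\theta_i)$. These two points therefore coincide. Consider the costs for which

$$-\big(Hv_\sigma(\theta_i)+c+F\theta_i\big)\in\operatorname{int}(\sigma)\cap\operatorname{int}(\tau_i),\qquad i=1,2.$$

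They form an open set. Every $H$ occurs in it, because $c+F\theta$ can be prescribed at two points. For such a cost, the KKT conditions show that near $\theta_i$ the minimizer is $v_\sigma$ on $D_-$ and $v_{\tau_i}$ on $D_+$. The region of $v_\sigma$ thus has two neighbors along one facet. ■

The first case covers MPC with polyhedral input constraints only, since $X(\theta)$ is then constant. In the second case the linear term ranges over all $c$ and $F$. The next example shows that stable failure also occurs with the more restricted costs of (3).

### C. A stable failure in MPC

*Example 1:* Let $z=(w,v)$ and

$$\Phi=\begin{bmatrix}7&-10\\6&-10\end{bmatrix},\quad\Gamma=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=0,\quad\bar z=\begin{bmatrix}5\\2\end{bmatrix},\quad\bar u=30 .$$

Then $P=Q$, $W=1$ and $Lz=-7w+10v$, and $\Phi+\Gamma L$ is nilpotent.

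Take $N=2$, use $x=(w(1),w(2))$ as the variable, and put $r:=7w(0)-10v(0)-30$. Up to a constant and a factor, the cost is $\frac12x^Tx$. The constraints $u(0)\ge-30$, $u(1)\ge-30$ and $v(2)\ge-2$, numbered 1, 2 and 3, read

$$x_1\ge r,\qquad 3x_1+x_2\ge10w(0)-30,\qquad x_2-x_1\ge-2 .$$

On the line $10w(0)=4r+28$ they are simultaneously active at $x=(r,r-2)$. This line passes through $\theta_0=(4,-\frac12)$, where $r=3$ and all other constraints are strict. On the line,

$$\lambda_{\{1,3\}}=(2r-2,\ r-2),\qquad\lambda_{\{1,2\}}=(6-2r,\ r-2),\qquad\lambda_{\{2,3\}}=\tfrac12(r-1,\ r-3).$$

For each pair, the slack of the third constraint is a nonzero multiple of the equation of the line. By (2), near $\theta_0$ the region of $\{1,3\}$ has a facet on the line. Its neighbor is the region of $\{1,2\}$ where $r<3$, and the region of $\{2,3\}$ where $r>3$.

Fix one point of each kind. The relevant multipliers are positive there, and the line moves continuously with the data, so both adjacencies persist under small perturbations.

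The problem at $\theta_0$ is strictly feasible, as one sees by moving $x$ in the direction $(1,2)$. Its continuation is $u(2)=-27$, $z(3)=(0,-1)$, $u(3)=-10$, $z(4)=0$. By Lemma 2 the property fails for all nearby data and all $N\ge2$. These data include an open set with $Q,R>0$.

In this example $\{1,3\}$ satisfies LICQ, has positive multipliers, and has no coinciding inequalities on the facet. Coinciding inequalities are therefore not needed for failure, and the three conditions listed in [1, Sec. III-B] do not by themselves ensure a single neighbor. LICQ has to be required on the facet itself.

## IV. The cost of restoring the property

*Theorem 3 (Size of facet-to-facet refinements):*

1) For all $d\ge1$ and $s\ge3$ there is a nonempty open set of problems (1), with $s$ parameters, $2d+1$ variables and $2d+3$ constraints, such that each problem has at most $36d$ nonempty critical regions and each of its facet-to-facet refinements has at least $d\,\beta(d,s-2)$ cells. For $s=d+2$ this number is $d\,2^d$.
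2) Every problem (1) with $K$ regions has a facet-to-facet refinement with at most $K\beta(K-1,s)$ cells.

For the first part we place $O(d)$ regions around a subspace of codimension two. They fall into $d$ groups, and each group is divided along a different hyperplane of that subspace. A facet-to-facet partition must pass each of these cuts on to all the other groups.

### A. Propagation of cuts

The following is a local form of the fact that facet-to-facet tilings are face-to-face [13].

*Lemma 3:* In a facet-to-facet partition of $\Theta$, let one cell contain a segment that has a point $\theta\in\operatorname{int}(\Theta)$ in its relative interior. Then every cell containing $\theta$ contains the segment.

*Proof:* Take a ball in $\Theta$ around $\theta$ that meets only cells containing $\theta$. The interiors of any two such cells can be joined, within the ball, by a segment avoiding all intersections of cells that have dimension at most $s-2$. Consecutive cells along it intersect in a common facet, which contains $\theta$.

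A face of a cell that contains a relative interior point of a segment in that cell contains the whole segment. The given segment therefore passes from each cell in the chain to the next. ■

### B. The construction

Let $n:=2d+1$ and $m:=(n+1)^2$, and let $G\in\mathbb R^{2\times n}$ have columns $(1,l)^T$, $l=1,\dots,n$. For $\rho\in\mathbb R$, $y\in\mathbb R^d$ and $t\in\mathbb R^2$, consider

$$\min_x\ \left\{\tfrac12x^Tx+p(\rho,y)^Tx\ \middle|\ x\ge0,\ Gx\ge t\right\},\tag{5}$$

where

$$p_l(\rho,y):=l^2+(2\rho-1)m+\begin{cases}\rho+y_j,&l=2j,\\0,&l\text{ odd}.\end{cases}$$

Only $\rho=1$ is needed for Theorem 3. The other values are used in Section V. With multipliers $\nu$ for $x\ge0$ and $\mu$ for $Gx\ge t$, stationarity reads

$$x_l+p_l=\nu_l+\mu_1+l\mu_2,\qquad l=1,\dots,n.\tag{6}$$

*Lemma 4 (Few active sets):* There are $\varepsilon>0$ and a family of at most $36d$ index sets with the following property. If the Hessian, linear term, constraint matrix and right-hand side of a QP are within $\varepsilon$ of those of (5) with $y=0$, $t=0$ and some $\rho\in[0,1]$, then its optimal active set belongs to the family.

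*Proof:* There are finitely many index sets, and $[0,1]$ is compact. It therefore suffices to count the sets $\mathcal A$ that are optimal along a sequence of QPs converging to one of the stated problems.

The limit problem is strictly feasible. Hence the minimizers and multipliers are bounded, and a subsequence converges to a KKT point $(x,\nu,\mu)$ of the limit. A constraint with a positive limiting multiplier belongs to $\mathcal A$, and one with a positive limiting slack does not.

If $x\ne0$, then $Gx>0$ and $\mu=0$, so $x=\max(-p,0)$ and $\nu=\max(p,0)$. The sequence $p_l$ is strictly increasing. Thus $\mathcal A$ consists of the bounds with $l\ge k$, for some $k\in\{1,\dots,n+1\}$.

If $x=0$, then (6) gives

$$\nu_{l-1}-2\nu_l+\nu_{l+1}=\begin{cases}2-2\rho\ge0,&l\text{ even},\\2+2\rho>0,&l\text{ odd}.\end{cases}$$

So $\nu$ is a nonnegative convex sequence, and its zeros form an interval of indices with no odd interior index. They lie in one of the $d$ triples $\{2j-1,2j,2j+1\}$. The set $\mathcal A$ contains every constraint except possibly these three bounds and the two rows of $G$, which leaves at most $32d$ sets.

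The total is at most $32d+n+1\le36d$. ■

Let $\mathcal A_j^+$ consist of all constraints of (5) except the bounds $2j-1$ and $2j+1$. Let $\mathcal A_j^-$ consist of all except the bounds $2j-1$ and $2j$. Any two columns of $G$ are independent, so each of these sets has $n$ independent rows and (2) applies.

Take $\rho=1$ and $t=0$, so that $x_{\mathcal A_j^\pm}=0$. At $y=0$ both sets have the multipliers

$$\mu=(m+1-4j^2,\ 4j),\qquad\nu_l=\begin{cases}(l-2j)^2,&l\text{ even},\\(l-2j)^2-1,&l\text{ odd}.\end{cases}$$

These are positive except for $\nu_{2j-1},\nu_{2j},\nu_{2j+1}$. Choose $\delta_0>0$ so that, for all $j$, the positive ones stay positive whenever $\|y\|_\infty\le\delta_0$. By (6),

$$\nu_{2j-1}-2\nu_{2j}+\nu_{2j+1}=-2y_j .$$

The remaining multiplier is therefore

$$\nu_{2j}=y_j\ \text{ for }\mathcal A_j^+,\qquad\nu_{2j+1}=-2y_j\ \text{ for }\mathcal A_j^-.\tag{7}$$

*Lemma 5 (Many cells):* Consider (5) with $\rho$ and $y$ affine in $\theta$, and with $t$ equal to two of the coordinates of $\theta$. Suppose that $\operatorname{int}(\Theta)$ contains points $\theta^1,\dots,\theta^M$ at which

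$$\rho=1,\qquad t=0,\qquad0<|y_j|\le\delta_0\quad(j=1,\dots,d),$$

and at which the sign vectors of $y$ are distinct. Further constraints are allowed if they are strict at $x=0$ for these parameters. Then, for every problem sufficiently close to this one, each facet-to-facet refinement has at least $dM$ cells.

*Proof:* For a nearby problem, let $Z$ be the set of parameters at which the $n+2$ constraints inherited from (5) can all hold with equality. Solving the first $n$ equations for $x$ leaves two affine equations in $\theta$, close to the equations $t=0$. Thus $Z$ is an affine subspace of codimension two that passes close to each $\theta^\alpha$.

On $Z$, the two omitted bounds have zero slack at $x_{\mathcal A_j^\pm}(\theta)$. In the nominal problem these slacks are an invertible linear function of $t$, so their gradients remain independent nearby. The strict signs of the multipliers at $\theta^\alpha$ also persist, and any further constraints stay strict. By (2) and (7), each point of $Z$ close to $\theta^\alpha$ has the following properties for every $j$:

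(a) The set $\mathcal A_j^\pm$ whose sign agrees with that of $y_j(\theta^\alpha)$ defines a region. This region contains a neighborhood of the point relative to $Z$.

(b) The closure of the critical region with the opposite sign does not contain the point.

Now take a facet-to-facet refinement. Choose such points $\tilde\theta^\alpha\in Z\cap\operatorname{int}(\Theta)$ outside the boundaries, relative to $Z$, of all intersections of cells with $Z$. This is possible because those boundaries are nowhere dense in $Z$.

Suppose that a cell contains both $\tilde\theta^\alpha$ and $\tilde\theta^\gamma$, with $\alpha\ne\gamma$. By the choice of the points, it contains the segment from $\tilde\theta^\gamma$ to a point slightly beyond $\tilde\theta^\alpha$. By Lemma 3, every cell containing $\tilde\theta^\alpha$ contains $\tilde\theta^\gamma$. By Lemma 1 every region is a union of cells, so the same holds for regions. This contradicts (a) and (b) for an index $j$ at which the two sign vectors differ.

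Hence no cell contains two of the points. By (a), each point lies in at least $d$ regions, and therefore in at least $d$ cells. ■

### C. Proof of Theorem 3

1) Write $\theta=(t,\omega)$ with $\omega\in\mathbb R^{s-2}$, and put $\rho=1$. Choose affine functions $y_1(\omega),\dots,y_d(\omega)$ whose zero sets are in general position. Pick a point in each of the $\beta(d,s-2)$ chambers, and a box $\Omega$ containing these points in its interior.

Fix $0<\delta<\min(\delta_0,\varepsilon/2)$, where distances between data are measured in the maximum norm. Scale the functions so that $\|y\|_\infty\le\delta$ on $\Omega$, and let $\Theta:=[-\delta,\delta]^2\times\Omega$.

Since $\Theta$ is compact and (5) is strictly feasible, all sufficiently close problems satisfy Assumption 1, and Lemma 4 applies to them at every parameter. They have at most $36d$ nonempty critical regions. Lemma 5 gives the lower bound on the number of cells.

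2) We use the hyperplane arrangement associated with the affine pieces, as is customary for max–min representations [14]. By Lemma 1 there is a vector $a$ for which the affine pieces $\varphi_1,\dots,\varphi_K$ of $\varphi:=a^Tx^*$ on the regions $R_1,\dots,R_K$ are distinct.

For each $k$, cut $\Theta$ by the hyperplanes $\{\varphi_l=\varphi_k\}$, $l\ne k$. By continuity, these contain the part of the boundary of $R_k$ that lies in $\operatorname{int}(\Theta)$. Thus $R_k$ is a union of at most $\beta(K-1,s)$ of the resulting cells. Keep those cells, for every $k$.

The graph of $\varphi$ over such a cell has the form

$$\{(\theta,z)\mid\theta\in\Theta,\ z=\varphi_k(\theta),\ \sigma_l(\varphi_l(\theta)-z)\ge0\text{ for }l\ne k\},\qquad\sigma_l=\pm1 .$$

The intersection of two such sets arises from either one by turning some inequalities into equations. It is therefore empty or a face of both. Projection onto $\theta$ is linear and is injective on the graph of $\varphi$, so the cells also meet in common faces. ■

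### D. Consequences

Let $\Lambda(K,s)$ be the largest size of a smallest facet-to-facet refinement, over all problems (1) with $s$ parameters and at most $K$ regions. Taking $d=\lfloor K/36\rfloor$ in Theorem 3 gives the following.

*Corollary 1 (Worst-case size):* As $K\to\infty$, we have $\sup_s\Lambda(K,s)=2^{\Theta(K)}$. For each fixed $s\ge3$, we have $\Lambda(K,s)=\Omega(K^{s-1})$ and $\Lambda(K,s)=O(K^{s+1})$.

The lower bound does not depend on how the partition is obtained. The maximal pieces of a convex piecewise affine function meet in common faces, so it also applies to liftings.

*Corollary 2 (Liftings and reformulations):* For the problems in part 1 of Theorem 3, each of the following has at least $d\,\beta(d,s-2)$ pieces:

1) a convex piecewise affine function on $\Theta$ such that $x^*$ is affine on each of its maximal pieces;
2) the piecewise affine solution of any parametric program on $\Theta$, with any number of additional variables, whose partition is facet-to-facet and from which $x^*$ is recovered by a linear map.

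Since the problems form an open set, no assumption that holds for generic data can exclude them all.

## V. Explicit model predictive control

The data of (3) are much more structured than those of (1), and the natural parameter set is the whole state box. The exponential gap nevertheless remains.

*Theorem 4 (Exponential gap for regulators):* For every $d\ge1$ there is a nonempty open set of data for (3), with $3d+6$ states, $2d+1$ inputs and $Q,R>0$, such that the following hold for every horizon $N\ge1$.

1) The problem is feasible on the whole box $\Theta=\{\theta\mid|\theta|\le\bar z\}$, and it has at most $72d$ nonempty critical regions there.
2) Every facet-to-facet partition of $\Theta$ on whose cells the optimal feedback $\theta\mapsto u^*(0)$ is affine has at least $d\,2^d$ cells.

*Proof:* We first define nominal data. Keep $n,m,G$ and $p$ from Section IV-B, and let $\bar u_l:=m-l^2>0$. The vector $q(\rho,y):=p(\rho,y)+\bar u$ is linear in $(\rho,y)$. Take the state $z=(\rho,y,t,\eta,\zeta)$, with $\eta\in\mathbb R^n$ and $\zeta\in\mathbb R^2$, and the dynamics

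$$(\rho,y,t)^+=0,\qquad\eta^+=u+2q(\rho,y),\qquad\zeta^+=Gu-t .$$

The stage cost is $\eta^T\eta+u^Tu$. For a small $\delta>0$ with $\delta\le\min(\delta_0,\frac14)$, the state bounds are

$$|\rho|\le1+\delta,\qquad|y_j|\le\delta,\qquad|t_i|\le\delta,\qquad|\eta_l|\le8m,\qquad|\zeta|\le G\bar u .$$

The identity

$$\|u\|^2+\|u+2q\|^2=2\|u+q\|^2+2\|q\|^2\tag{8}$$

shows that $z^TPz=\|\eta\|^2+2\|q\|^2$ solves the Riccati equation, with $Lz=-q$. The closed loop is nilpotent, so this solution is stabilizing.

For $N=1$, the input $u=0$ is strictly feasible throughout $\Theta$. After any first input we have $(\rho,y,t)=0$. The continuation by $u=Lz$ therefore has $u(k)=0$ for $k\ge1$ and $z(k)=0$ for $k\ge2$. By Lemma 2 it suffices to treat $N=1$, for the nominal data and for nearby data.

For $N=1$, the bounds on the next values of $\rho,y,t$ and $\eta$ are strict for all $\theta\in\Theta$ and $|u|\le\bar u$. By compactness this also holds for nearby data, so these bounds can be dropped. Substitute $x=u+\bar u$, using the nominal $\bar u$. By (8), the nominal cost is four times that of (5), plus a function of $\theta$. The lower bounds on $u$ and $\zeta^+$ become the constraints of (5), and the upper bounds become

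$$x\le2\bar u,\qquad Gx\le2G\bar u+t.\tag{9}$$

For $\rho\in[0,1]$, $y=0$ and $t=0$, the minimizer of (5) is $\max(-p,0)\le\bar u$, so (9) holds strictly. By continuity and compactness, (9) remains inactive for all $\theta\in\Theta$ with $\rho\ge0$, provided $\delta$ is small and the data are close to nominal. Decreasing $\delta$ and the neighborhood if necessary, Lemma 4 gives at most $36d$ active sets for these parameters.

Problem (3) is symmetric under $(\theta,u)\mapsto(-\theta,-u)$, so the parameters with $\rho\le0$ contribute at most $36d$ more. This proves the first claim.

For the second, apply Lemma 5 to the $2^d$ interior points with

$$\rho=1,\qquad y\in\{-\delta/2,\ \delta/2\}^d,\qquad t=0,\qquad\eta=0,\qquad\zeta=0 .$$

The constraints (9) are strict there at $x=0$. Since $u^*(0)$ differs from $x^*$ by a constant, the partition in the statement is a facet-to-facet refinement for the problem with $N=1$. It has at least $d\,2^d$ cells.

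Finally, the nominal weights satisfy $Q\ge0$ and $R=I$. The nearby data with $Q>0$ thus form a nonempty open set. ■

## VI. Conclusion

The facet-to-facet property of a strictly convex pQP is decided by the one-sided derivatives of its value function. With at least two parameters, it holds for all costs precisely when the feasible set keeps its normal fan almost everywhere. Its failure can be stable, even for a second-order regulator. On open sets of pQPs and of MPC problems, every exact facet-to-facet representation is exponentially larger than the explicit solution, so methods that work with the unrefined partition can have an exponential advantage.

The lower bounds concern exact representation and make no claim about approximate controllers. For fixed $s$, the exact growth of $\Lambda(K,s)$ between the orders $K^{s-1}$ and $K^{s+1}$ is not determined here.

## References

[1] J. Spjøtvold, E. C. Kerrigan, C. N. Jones, P. Tøndel, and T. A. Johansen, "The facet-to-facet property of solutions to convex parametric quadratic programs and a new exploration strategy," conference version of [2].

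[2] J. Spjøtvold, E. C. Kerrigan, C. N. Jones, P. Tøndel, and T. A. Johansen, "On the facet-to-facet property of solutions to convex parametric quadratic programs," *Automatica*, vol. 42, no. 12, pp. 2209–2214, 2006.

[3] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[4] M. Baotić, "An efficient algorithm for multi-parametric quadratic programming," ETH Zürich, Tech. Rep. AUT02-05, 2002.

[5] P. Tøndel, T. A. Johansen, and A. Bemporad, "An algorithm for multi-parametric quadratic programming and explicit MPC solutions," *Automatica*, vol. 39, no. 3, pp. 489–497, 2003.

[6] C. N. Jones, P. Grieder, and S. V. Raković, "A logarithmic-time solution to the point location problem for parametric linear programming," *Automatica*, vol. 42, no. 12, pp. 2215–2218, 2006.

[7] N. A. Nguyen, M. Gulan, S. Olaru, and P. Rodriguez-Ayerbe, "Convex lifting: Theory and control applications," *IEEE Trans. on Automatic Control*, vol. 63, no. 5, pp. 1243–1258, 2018.

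[8] C. N. Jones and M. Morari, "Multiparametric linear complementarity problems," in *Proc. 45th IEEE Conf. on Decision and Control*, 2006, pp. 5687–5692.

[9] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[10] P. Patrinos and H. Sarimveis, "A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings," *Automatica*, vol. 46, no. 9, pp. 1405–1418, 2010.

[11] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[12] M. Baotić, "Gradient of the value function in parametric convex optimization problems," arXiv:1607.00366, 2016.

[13] P. M. Gruber and S. S. Ryškov, "Facet-to-facet implies face-to-face," *European Journal of Combinatorics*, vol. 10, pp. 83–84, 1989.

[14] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge zur Algebra und Geometrie*, vol. 43, no. 1, pp. 297–302, 2002.
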